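# The Exact Rate of Minimization in the L-BFGS Subspace and a Barrier for Limited Memory Methods with Quadratic Termination

Claude

*Autonomous unpublished manuscript*

**Abstract:** Exact minimization in the subspace spanned by the current gradient and the last $m$ steps and gradient differences is studied for strongly convex $C^2$ functions. Its worst case asymptotic convergence factor is found for every $m$. It is the number $\rho$ for which the matrix $(\rho^{|i-j|})$ of order $m+2$ has the same condition number $\kappa$ as the Hessian at the solution. A subspace trust region method with the exact reduced Hessian has the same factor. We then consider all methods that search in this subspace by dimension independent rules based on function values and inner products, and that terminate on quadratics. For odd $m$ none of them has a smaller worst case factor, and for even $m$ none improves on the factor of memory $m+1$. Hence they cannot be accelerated unless $m$ is at least of order $\sqrt\kappa$. Exact minimization is also shown to have a global linear rate independent of the $m$ largest Hessian eigenvalues.

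**Keywords:** subspace method, trust region, limited memory, quadratic termination, rate of convergence

## 1 Introduction

We study the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ is strongly convex and twice continuously differentiable, and only a few vectors of length $n$ can be stored. Let $x^*$ be the solution and $\kappa$ the condition number of $\nabla^2f(x^*)$. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Wang, Wen and Yuan [1] observed that the direction of the L-BFGS method [2; 3] lies in

$$V_k=\mathrm{span}\{g_k,\ s_{k-m},\dots,s_{k-1},\ y_{k-m},\dots,y_{k-1}\}, \tag{1.2}$$

and proposed to search all of $V_k$ with a trust region. They proved convergence without a rate, and left open how the effectiveness of the subspace should be evaluated. Quadratic functions do not answer this question. On them, minimization in $V_k$ and L-BFGS with exact line searches both reduce to conjugate gradients for every $m\ge1$ (see [2; 4]).

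Crowder and Wolfe [5] and Powell [6] showed that conjugate gradients may converge only linearly after entering a quadratic region with a wrong direction. Sharp global bounds are available for exact searches with no memory [7] and with unlimited memory [8]. The closest work is that of Kuruzov, Dorofeev and Gasnikov [9]. For exact minimization over a window of length $m$, they prove an $\Omega((\kappa/m)\log(1/\varepsilon))$ lower bound on strongly convex functions with Lipschitz gradient, when $\kappa/m^2$ is large. They also show that a window of order $\sqrt\kappa$ is accelerated. These results leave open the exact rate, and whether a step other than the subspace minimizer could use the same vectors better.

This paper addresses both questions. For a method $\mathcal M$ let

$$R(\mathcal M,\kappa)=\sup\ \limsup_{k\to\infty}\|x_k-x^*\|^{1/k},$$

where the supremum is over all $n$, all $x_0$ and all $f$ as in (1.1) with condition number at most $\kappa$ at $x^*$. Finite termination counts as $0$. Define $\rho_m(\kappa)\in[0,1)$ by

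$$\mathrm{cond}\,K(\rho_m(\kappa))=\kappa,\qquad K(t)=\big(t^{|i-j|}\big)_{i,j=0}^{m+1}. \tag{1.3}$$

We prove that minimization in $V_k$ has $R=\rho_m(\kappa)$. This is the Kantorovich factor $(\kappa-1)/(\kappa+1)$ for $m=0$, and it tends to the Chebyshev factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ as $m\to\infty$.

Our main result is that for odd $m$, every method of memory $m$ with quadratic termination, in the sense of Definition 2.2, has $R\ge\rho_m(\kappa)$. One $C^\infty$ function of $m+3$ variables is slow for all these methods at once. So the subspace search suggested in [1], carried out exactly, is optimal in this class.

We also prove a global rate that does not involve the $m$ largest eigenvalues of the Hessian. Local results of this type appear in [10; 9]. The global results for non-quadratic functions in [11; 12] use approximate eigenvectors and smoothness of the Hessian, and neither is needed here.

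## 2 The Algorithm

Throughout, $N=m+2$, norms are Euclidean, and eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. Let

$$W_k=[g_k,\dots,g_{k-m},\ s_{k-1},\dots,s_{k-m}], \tag{2.1}$$

where vectors preceding the starting point are omitted. Let $A_k$ be $W_k$ with its columns normalized. Both matrices have range $V_k$. The *exact subspace method* is

$$x_{k+1}=\arg\min\{f(x):x\in x_k+V_k\}. \tag{2.2}$$

It is characterized by $s_k\in V_k$ and $g_{k+1}\perp V_k$. Consequently

$$g_j^Tg_i=0,\qquad g_j^T(x_j-x_i)=0\qquad (i<j\le i+m+1). \tag{2.3}$$

As in [1], we may replace (2.2) by a trust region subproblem in the coefficients,

$$\min\ \phi_k(z)=g_k^TA_kz+\tfrac12z^TB_kz\qquad \text{s.t. } \|z\|\le\Delta. \tag{2.4}$$

The columns of $A_k$ may be linearly dependent.

**Algorithm 2.1.** Subspace Trust Region Algorithm

Step 0: *Choose $x_0$, $m\ge0$, $\Delta_{\max}>0$ and $0<\eta<1$. Set $k=0$.*

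Step 1: *Stop if $g_k=0$. Otherwise form $A_k$ and a symmetric $B_k$, and set $\Delta=\Delta_{\max}$.*

Step 2: *Find a global solution $z_k$ of (2.4).*

Step 3: *If $f(x_k)-f(x_k+A_kz_k)<-\eta\,\phi_k(z_k)$, replace $\Delta$ by $\Delta/4$ and return to Step 2.*

Step 4: *Set $x_{k+1}=x_k+A_kz_k$, increase $k$ by one and return to Step 1.*

Put $E_k=B_k-A_k^T\nabla^2f(x_k)A_k$. We assume that $B_k$ is bounded and that, whenever $x_k\to x^*$,

$$E_k\to0\qquad\text{and}\qquad E_k\succeq0\ \text{ for all large }k. \tag{2.5}$$

The exact reduced Hessian, $E_k=0$, is one choice. We do not claim (2.5) for the L-BFGS models of [1].

If $\nabla^2f$ is locally Lipschitz, two gradients per iteration are enough for (2.5). With the column $s_j/\|s_j\|$ store $y_j/\|s_j\|$, and with $g_j/\|g_j\|$ store $(\nabla f(x_j+g_j)-g_j)/\|g_j\|$. These vectors form a matrix $C_k=\nabla^2f(x_k)A_k+O(\gamma_k)$, where $\gamma_k=\max_{k-m\le j\le k}\|g_j\|$. So we can take $B_k=\frac12(A_k^TC_k+C_k^TA_k)+\sqrt{\gamma_k}\,I$.

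The lower bound concerns the following class.

**Definition 2.2.** *The record at iteration $k$ is the list*

$$\big(f(x_j),\ W_j^TW_j,\ W_j^T\nabla^2f(x_j)W_j\big),\qquad j=0,\dots,k.$$

*A method of memory $m$ is any rule, independent of $n$, that assigns a vector $z_k$ and a matrix $Z_k$ to each record. The next iterate is the minimizer of $f$ on*

$$x_k+W_kz_k+\mathrm{range}(W_kZ_k). \tag{2.6}$$

*The method belongs to $\mathcal Q_m$ if, for every $n$, it minimizes every strictly convex quadratic on $R^n$ in at most $n$ iterations from every starting point.*

Here $Z_k=0$ gives an explicit step, a single column gives an exact line search, and $Z_k=I$ gives (2.2). The rule need not be continuous, and it may remember all earlier scalars.

For $m\ge1$ the class $\mathcal Q_m$ contains (2.2) and Newton's method restricted to $V_k$. With exact line searches, it contains L-BFGS with scalar basic matrices, by the compact representation of [13]. It also contains the usual nonlinear conjugate gradient methods with exact line searches, with or without restarts triggered by loss of orthogonality within the stored vectors. Restarting every $n$ iterations and storing additional vectors are excluded.

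## 3 Convergence

The matrix $K(t)$ is the Kac–Murdock–Szegő matrix [14]. For $0<t<1$ its eigenvalues lie between $(1-t)/(1+t)$ and $(1+t)/(1-t)$, and the extreme ones tend to these bounds as $N\to\infty$. The matrix

$$J(t)=(1-t^2)K(t)^{-1} \tag{3.1}$$

is tridiagonal, with diagonal $(1,1+t^2,\dots,1+t^2,1)$ and off-diagonal entries $-t$. In particular, its eigenvalues are simple and its eigenvectors have nonzero last entries.

**Lemma 3.1.** *Equation (1.3) has a unique solution for each $\kappa\ge1$. It increases with $\kappa$, and*

$$\tfrac12\max\{\kappa/N,\sqrt\kappa\}\ \le\ \frac1{1-\rho_m(\kappa)}\ \le\ \kappa/N+\sqrt\kappa. \tag{3.2}$$

*For fixed $m$ and $\kappa\to\infty$,*

$$1-\rho_m(\kappa)\sim\frac{2N\cos^2(\pi/(2N))}{\kappa}. \tag{3.3}$$

Proof. Let $0<a,t<1$. Write $K(a)=\theta I+(1-\theta)C$, where $0<\theta<1$ and $C\succeq0$ has unit diagonal. With $\circ$ denoting the entrywise product, $K(at)=\theta I+(1-\theta)\,C\circ K(t)$. By the Schur product theorem, the spectrum of $C\circ K(t)$ lies between the extreme eigenvalues of $K(t)$. These lie strictly on either side of $1$. So $\mathrm{cond}\,K$ is strictly increasing. It runs from $1$ to $\infty$, since $K(0)=I$ and $K(1)$ is singular.

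Let $\rho=\rho_m(\kappa)$, $K=K(\rho)$ and $h=1/(1-\rho)$. We have $\lambda_1(K)\le\min\{N,2h\}$ and $\lambda_N(K)\ge1/(2h)$, which gives the left side of (3.2). A $2\times2$ principal submatrix shows $\lambda_N(K)\le1/h$. The smallest row sum shows

$$\lambda_1(K)\ge h(1-\rho^N)\ge Nh/(h+N).$$

Thus $h^2\le\kappa h/N+\kappa$, which gives the right side.

As $t\to1$, $\lambda_1(K(t))\to N$, and $J(t)$ tends to the Laplacian of a path, whose largest eigenvalue is $4\cos^2(\pi/(2N))$. This proves (3.3). $\square$

As in [7; 8], the next proof uses the subspace search only through orthogonality relations and monotonicity.

**Theorem 3.2.** *Let $f\in C^2$ be strongly convex, and let $\kappa=\mathrm{cond}\,\nabla^2f(x^*)$. Let $\{x_k\}$ be an infinite sequence generated by (2.2), or by Algorithm 2.1 with bounded $B_k$ satisfying (2.5). Then*

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\rho_m(\kappa).$$

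Proof. Take $x^*=0$ and $G=\nabla^2f(0)$, with extreme eigenvalues $\mu$ and $L=\kappa\mu$.

We first note that $x_k\to0$. An iteration of (2.2) reduces $f$ at least as much as an exact steepest descent step. In Algorithm 2.1 we have $\|A_k^Tg_k\|\ge\|g_k\|$, so Powell's estimate [15] gives

$$-\phi_k(z_k)\ge\tfrac12\|g_k\|\min\{\Delta,\|g_k\|/\|B_k\|\}.$$

All trial points lie in a bounded set, so the model error is $O(\Delta^2)$. A step is therefore accepted once $\Delta$ is below a fixed multiple of $\|g_k\|$. In both methods $f$ decreases by at least a fixed multiple of $\|g_k\|^2$, and $x_k\to0$.

Next we show that there are numbers $0\le c_{k+1}=O(\|g_k\|^2)$ with

$$A_k^Tg_{k+1}=o(\|g_k\|),\qquad s_k^Tg_{k+1}=-c_{k+1}+o(\|g_k\|^2). \tag{3.4}$$

For (2.2) take $c_{k+1}=0$. For Algorithm 2.1 let $k$ be large, let $z$ be the first trial solution, and put $s=A_kz$ and $H=\nabla^2f(x_k)$. There is a multiplier $\nu\ge0$, which is zero unless $\|z\|=\Delta_{\max}$, such that

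$$A_k^T(g_k+Hs)=-Pz,\qquad P=E_k+\nu I\succeq0. \tag{3.5}$$

Hence $s^THs+z^TPz=-g_k^Ts$. It follows that $\|s\|=O(\|g_k\|)$ and $z^TPz=O(\|g_k\|^2)$. Therefore $\nu\to0$, $P\to0$, and

$$\|Pz\|^2\le\|P\|\,z^TPz=o(\|g_k\|^2).$$

The predicted reduction is at least $\frac12s^THs$, and the actual reduction is at least the predicted one minus $o(\|s\|^2)$. So the step is accepted. Since $g_{k+1}=g_k+Hs+o(\|g_k\|)$, (3.5) gives (3.4) with $c_{k+1}=z^TPz$.

Put $\alpha_k=x_k^TGx_k$ and $\beta_k=\|Gx_k\|^2$. As $f$ decreases, $\alpha_j=O(\alpha_i)$ for $j\ge i$. Let $i<j\le i+m+1$. Then $g_i,s_i,\dots,s_{j-2}$ are columns of $W_{j-1}$. By (3.4) and $g_j=Gx_j+o(\|x_j\|)$,

$$x_i^TG^2x_j=o(\alpha_i),\qquad x_i^TGx_j=\alpha_j+c_j+o(\alpha_i). \tag{3.6}$$

Let $t=\limsup\|x_k\|^{1/k}\le1$. We may assume $t>0$. Write $\tilde\alpha_k=t^{-2k}\alpha_k$, and define $\tilde\beta_k$ and $\tilde c_k$ likewise. Fix $u=(u_0,\dots,u_{m+1})$ and let $v_k=\sum_iu_it^{-k-i}x_{k+i}$. By (3.6),

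$$\begin{aligned}
\|Gv_k\|^2&=\sum_iu_i^2\tilde\beta_{k+i}+o(\tilde\alpha_k),\\
v_k^TGv_k&=\sum_iu_i^2\tilde\alpha_{k+i}+2\sum_{i<j}u_iu_jt^{j-i}(\tilde\alpha_{k+j}+\tilde c_{k+j})+o(\tilde\alpha_k).
\end{aligned} \tag{3.7}$$

We now average over $k$. For positive integers $p$ and $l$, let

$$w_k=(1+1/p)^{\,l-|k-l|},\qquad S=\sum_{k\ge0}w_k\tilde\alpha_k.$$

Because $\limsup\tilde\alpha_k^{1/k}=1$, the sum $S$ is finite and tends to infinity with $l$. Fix $l=l(p)$ so that $S\ge p$. For a sequence $b_k=O(\tilde\alpha_k)$ put $\langle b_k\rangle_p=S^{-1}\sum_kw_kb_k$. These averages are bounded in $p$, and they have two further properties as $p\to\infty$.

- Since $w_k\le2^k$, each fixed term contributes $O(1/p)$. So $\langle b_k\rangle_p\to0$ if $b_k=o(\tilde\alpha_k)$.
- Since $w_{k-1}/w_k=1+O(1/p)$ uniformly in $k$, we have $\langle b_{k+1}\rangle_p-\langle b_k\rangle_p\to0$.

Pass to a subsequence on which $\langle\tilde\beta_k\rangle_p\to\beta\ge\mu$ and $\langle\tilde c_{k+1}\rangle_p\to c\ge0$. Average the inequalities $\mu\,v_k^TGv_k\le\|Gv_k\|^2\le L\,v_k^TGv_k$ and use (3.7). As $u$ is arbitrary, we obtain

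$$\mu M\preceq\beta I\preceq LM,\qquad M=(1+c)K(t)-cI.$$

Thus $M$ is positive definite with condition number at most $\kappa$, and so is $K(t)=(M+cI)/(1+c)$. By Lemma 3.1, $t\le\rho_m(\kappa)$. $\square$

We turn to the global rate. The following lemma replaces the usual decrease $\|g\|^2/(2L)$ when $L$ bounds only a part of the spectrum.

**Lemma 3.3.** *Let $f\in C^2$ be strongly convex with $\lambda_{r+1}(\nabla^2f(x))\le L$ for all $x$. Let $p>r$, and let the points $x_0,\dots,x_p$ have mutually orthogonal gradients with $\|g_j\|\ge\gamma>0$ and $g_j^T(x_j-x_0)=0$. Then*

$$f(x_0)-\min_jf(x_j)\ge\frac{\gamma^2}{2L}\Big(\frac1{r+1}-\frac1{p+1}\Big).$$

Proof. Take $x_0=0$, $\Gamma=[g_0,\dots,g_p]$ and $L'>L$. Let $\Sigma$ be the unit simplex in $R^{p+1}$, with barycenter $\bar\theta$. By convexity,

$$f(x)\ge\min_jf(x_j)+x^T\Gamma\theta\qquad(x\in R^n,\ \theta\in\Sigma). \tag{3.8}$$

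Define

$$\psi(x)=\max_{\theta\in\Sigma}\Big\{x^T\Gamma\theta-\frac{\gamma^2}{2L'}\|\theta-\bar\theta\|^2\Big\}.$$

This function grows at most linearly, so $f-\psi$ has a minimizer $\bar x$. Let $\theta$ attain the maximum at $\bar x$. Let $w$ be small, have zero sum, and vanish outside the support of $\theta$. By optimality of $\theta$, the choice $\theta+w$ gives

$$\psi(\bar x+d)\ge\psi(\bar x)+d^T\Gamma\theta+d^T\Gamma w-\frac{\gamma^2}{2L'}\|w\|^2.$$

Take $d=\Gamma w/L'$. Using $\gamma\|w\|\le\|\Gamma w\|$ and the minimality of $\bar x$, we get

$$f(\bar x+d)\ge f(\bar x)+d^T\Gamma\theta+\tfrac12L'\|d\|^2.$$

So $\nabla^2f(\bar x)$ has curvature at least $L'$ on the subspace spanned by these $d$. Its dimension is therefore at most $r$, and $\theta$ has at most $r+1$ nonzero entries. Hence $\|\theta-\bar\theta\|^2\ge\frac1{r+1}-\frac1{p+1}$. By $\psi(0)=0$ and (3.8),

$$f(0)\ge f(\bar x)-\psi(\bar x)\ge\min_jf(x_j)+\frac{\gamma^2}{2L'}\|\theta-\bar\theta\|^2.$$

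Let $L'\to L$. $\square$

**Theorem 3.4.** *Let $f\in C^2$ satisfy $\nabla^2f(x)\succeq\mu I\succ0$ and $\lambda_{r+1}(\nabla^2f(x))\le L$ for all $x$, where $0\le r\le m$ and $r<n$. Then the iterates of (2.2) satisfy, for every $k$,*

$$f(x_{k+m+1})-f(x^*)\le\Big(1+\frac{(m+1-r)^2\mu}{96(r+1)^2L}\Big)^{-1/2}\big(f(x_k)-f(x^*)\big).$$

Proof. Let $D$ and $D'$ be the gaps at $x_k$ and $x_{k+m+1}$. We may assume $D'>0$. We begin as in Nemirovski's argument (see [16]). For $k\le j\le k+m+1$, (2.3) gives

$$D'\le g_j^T(x_j-x^*)=g_j^T(x_k-x^*).$$

By Bessel's inequality, $\sum_jD'^2/\|g_j\|^2\le\|x_k-x^*\|^2\le2D/\mu$.

Put $h=m+1-r$, $i=\lceil h/2\rceil$ and $l=h-i+1$, so that $il\ge h^2/4$. Discard the $i-1$ shortest of these $N$ gradients. The other $r+1+l$ satisfy

$$\|g_j\|^2\ge\gamma^2:=i\mu D'^2/(2D).$$

If $l\le r+1$, Lemma 3.3 gives $D-D'\ge l\gamma^2/(4L(r+1)^2)$. If $l>r+1$, the retained indices contain at least $l/(3(r+1))$ successive groups of size $2r+2$. By Lemma 3.3, $f$ decreases by at least $\gamma^2/(4L(r+1))$ over each group. In both cases

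$$D-D'\ge\frac{l\gamma^2}{12L(r+1)^2}\ge b\,\frac{D'^2}{D},\qquad b=\frac{h^2\mu}{96(r+1)^2L}.$$

Therefore $D^2-D'^2\ge D(D-D')\ge bD'^2$. $\square$

## 4 Worst Case Examples

We prescribe the iterates first and construct the function afterwards. Trajectories that rotate and shrink by a fixed factor go back to [5; 6]. They are combined with an initial segment of orthogonal steps in [9], as they are in Theorem 4.2.

**Lemma 4.1.** *For $0<\vartheta<1$ and $\varepsilon>0$ there is $\delta>0$ with the following property. Let $0<\|x_{k+1}\|\le\vartheta\|x_k\|$ for $k\ge0$. Let numbers $f_k$, vectors $g_k$ and symmetric matrices $G_k,H_k$ satisfy*

$$\begin{gathered}
\|G_{k+1}-G_k\|\le\delta\log\frac{\|x_k\|}{\|x_{k+1}\|},\qquad \|H_k-G_k\|\le\delta,\\
\|g_k-G_kx_k\|\le\delta\|x_k\|,\qquad |f_k-\tfrac12x_k^TG_kx_k|\le\delta\|x_k\|^2,
\end{gathered}$$

*where all four left sides vanish for large $k$. Then some $f\in C^\infty(R^n)$ has value $f_k$, gradient $g_k$ and Hessian $H_k$ at each $x_k$. It equals $\frac12x^T(\lim G_k)x$ near $0$, and each $\nabla^2f(x)$ is within $\varepsilon$ of a convex combination of two consecutive $G_k$.*

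Proof. Let $\chi:R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $r_k=\log\|x_k\|$, put $G(r)=G_0$ for $r\ge r_0$, and

$$G(r)=G_{k+1}+\chi\Big(\frac{r-r_{k+1}}{r_k-r_{k+1}}\Big)(G_k-G_{k+1})\qquad(r_{k+1}\le r\le r_k).$$

Then $G'$ and $G''$ are $O(\delta)$, with constants depending only on $\vartheta$, and they vanish at each $r_k$. The function $\frac12x^TG(\log\|x\|)x$ is quadratic near $0$, and its Hessian is $G(\log\|x\|)+O(\delta)$. Its value, gradient and Hessian at $x_k$ are $\frac12x_k^TG_kx_k$, $G_kx_k$ and $G_k$.

The balls with centers $x_k$ and radii $(1-\vartheta)\|x_k\|/3$ are disjoint. In each ball add the quadratic polynomial that corrects these three quantities, multiplied by a rescaled fixed cutoff function equal to $1$ near $x_k$. Only finitely many corrections are nonzero, and each has Hessian $O(\delta)$. $\square$

**Theorem 4.2.** *Let $m\ge0$, $\kappa>1$ and $0<\varepsilon<1$. There are $f\in C^\infty(R^{2m+2})$ and a starting point such that $(1-\varepsilon)I\preceq\nabla^2f\preceq(\kappa+\varepsilon)I$, the Hessian at $x^*=0$ has only the eigenvalues $1$ and $\kappa$, and the iterates of (2.2) satisfy*

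$$\|x_{k+1}\|=\rho_m(\kappa)\|x_k\|\qquad\text{for all large }k.$$

*The same holds for Algorithm 2.1 with $E_k=0$.*

Proof. Let $\rho=\rho_m(\kappa)$, $K=K(\rho)$ and $\omega=\lambda_1(K)$. The Toeplitz matrices

$$M_1=\frac{\kappa K-\omega I}{\kappa-1},\qquad M_2=\frac{\omega I-K}{\kappa-1}$$

are positive semidefinite of rank $m+1$, and

$$M_1+M_2=K,\qquad M_1+\kappa M_2=\omega I. \tag{4.1}$$

Write $M_i$ as the Gram matrix of $m+2$ vectors in $R^{m+1}$. The first $m+1$ are independent, because the null vector of $M_i$ has a nonzero last entry. By the Toeplitz property, the vectors have the form $v_i,U_iv_i,\dots,U_i^{m+1}v_i$ with $U_i$ orthogonal. For all integers $k$ define

$$x_k=\rho^k\big(U_1^kv_1,\ \kappa^{-1/2}U_2^kv_2\big),\qquad G=\mathrm{diag}(I,\kappa I),\qquad g_k=Gx_k.$$

By (4.1), $g_i^Tg_j=0$ and $x_i^Tg_j=\rho^{2j}=x_j^Tg_j$ for $i<j\le i+m+1$. So (2.3) holds, and $g_{k+1}$ is orthogonal to $V_k$ and to $s_k$.

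For $k-m\le j<k$, the space $V_k$ contains $s_j$ and $y_j=Gs_j$. Hence it contains both block components of $s_j$. In each block, the components of $x_{k-m},\dots,x_k$ are independent. So the components of the $s_j$ span a space of dimension $2m$ that does not contain $g_k$. Therefore $\dim V_k=2m+1$, $V_k=g_{k+1}^\perp$, and $s_k\in V_k$.

It remains to reach this trajectory from an empty memory. For $1\le i\le m$, expand $s_{m-i}$ in the columns of $W_{m-i}$, and let $p_i$ be the part of the expansion with negative indices. These indices are at least $-i$, so $p_i\perp g_0,\dots,g_{m+1-i}$. The Gram–Schmidt process gives orthonormal vectors $a_1,\dots,a_m$ with

$$p_i\in\mathrm{span}\{a_1,\dots,a_i\},\qquad a_i\perp g_0,\dots,g_{m+1-i}. \tag{4.2}$$

If a remainder vanishes, take for $a_i$ any unit vector satisfying the $m+1$ required orthogonality conditions.

Now replace the data with negative indices by

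$$x_{-i}=x_{-i+1}+\Lambda^ia_i,\qquad g_{-i}=\Lambda^ia_i\qquad(1\le i\le m),$$

and start at $x_{-m}$. Put $G_k=H_k=I$ for $k<0$, $G_k=H_k=G$ for $k\ge0$, and $f_k=\frac12x_k^TG_kx_k$. For large $\Lambda$, Lemma 4.1 applies and gives $f$.

The new $V_k$ is spanned by the old columns with nonnegative indices and by the $a_i$ with $k-m\le-i\le k$. By (4.2), it still contains $s_k$ and is orthogonal to $g_{k+1}$. So (2.2) generates this trajectory.

Finally, $g_k+H_ks_k\perp V_k$ for every $k$, so $s_k$ minimizes the exact quadratic model on $V_k$. The ratio of actual to predicted reduction is $1$ for $k\ge0$, and tends to $1$ as $\Lambda\to\infty$ for $k<0$. The equations $A_kz_k=s_k$ have bounded solutions, since we can take $z_{k+1}=\rho z_k$ for $k\ge m$. Replacing $f(x)$ by $c^2f(x/c)$ and $x_k$ by $cx_k$ multiplies these solutions by $c$. For small $c$ they lie in the trust region, and Algorithm 2.1 follows the same trajectory. $\square$

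Other methods need not follow this trajectory. To treat all of $\mathcal Q_m$, we construct one that cannot be distinguished from a run of conjugate gradients.

Let $e_0,\dots,e_N$ be the unit vectors of $R^{N+1}$. For $0\le t<1$ and $\tau=\sqrt{1-t^2}$, define an orthogonal matrix $U=U(t)$ by

$$Ue_0=te_0+\tau e_1,\qquad Ue_i=e_{i+1}\ \ (1\le i<N),\qquad Ue_N=te_1-\tau e_0. \tag{4.3}$$

Put

$$G(t)=\frac{(I-tU)^T(I-tU)}{\tau^2\sigma(t)}, \tag{4.4}$$

where $\sigma(t)>0$ is chosen so that the smallest eigenvalue of $G(t)$ is $1$. Both $\sigma$ and $G$ are continuous in $t$, and $G(t)$ commutes with $U(t)$.

**Lemma 4.3.** *The eigenvalue $1$ of $G(t)$ is multiple, and*

$$(U^ie_0)^TG(t)\,U^je_0=\delta_{ij}/\sigma(t)\qquad(|i-j|\le m+1). \tag{4.5}$$

*If $m$ is odd, then $\lambda_1(G(t))=\mathrm{cond}\,K(t)$.*

Proof. We have $(I-tU)^T(I-tU)=(U-tI)^T(U-tI)$ and $(U-tI)e_0=\tau e_1$. So the left side of (4.5) equals $e_1^TU^{|i-j|}e_1/\sigma(t)$, which proves (4.5). The other claims are clear for $t=0$. Let $t>0$.

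The vector $e_0$ is cyclic for $U$, and (4.3) gives $U^N(U-tI)e_0=(tU-I)e_0$. So the eigenvalues of $U$ are simple, and they are the roots of

$$\Phi(\zeta)=\zeta^N(\zeta-t)+1-t\zeta.$$

The eigenvalues of $G(t)$ are proportional to the numbers $|1-t\zeta|^2$. Since $\Phi(1)\ne0$, the roots nearest to $1$ form a conjugate pair. Hence the smallest eigenvalue is double.

Let $m$, and hence $N$, be odd. Then $\Phi(-1)\neq0$ also, and the roots form $(N+1)/2$ pairs $e^{\pm\mathrm i\theta}$ with

$$\cos\tfrac{(N+1)\theta}2=t\cos\tfrac{(N-1)\theta}2.$$

For each pair, the numbers $v_j=\cos\big((j-\frac{N-1}2)\theta\big)$ satisfy $v_{-1}=tv_0$ and $v_N=tv_{N-1}$. Thus $(v_0,\dots,v_{N-1})$ is an eigenvector of $J(t)$ with eigenvalue $|1-te^{\mathrm i\theta}|^2$. By counting dimensions, these are all the eigenvectors that are invariant under reversal of the coordinates.

By the Perron–Frobenius theorem, one extreme eigenvector of $J(t)$ is positive and the other has strictly alternating signs. Reversal preserves each of them up to sign. Their middle entries are nonzero, so both are invariant. Hence $\mathrm{cond}\,G(t)=\mathrm{cond}\,J(t)=\mathrm{cond}\,K(t)$. $\square$

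**Theorem 4.4.** *Let $m\ge1$, $0<\rho<1$ and $0<\varepsilon<1$. There are a starting point and a function $f\in C^\infty(R^{m+3})$, quadratic near its minimizer $0$, with the following properties.*

*(a) All methods in $\mathcal Q_m$ generate the same iterates, and $\|x_{k+1}\|=\rho\|x_k\|>0$ for all large $k$.*

*(b) For every $x$, the two smallest eigenvalues of $\nabla^2f(x)$ lie in $[1-\varepsilon,1+\varepsilon]$.*

*(c) If $m$ is odd and $\rho=\rho_m(\kappa)$, then $\mathrm{cond}\,\nabla^2f(0)=\kappa$ and $\nabla^2f(x)\preceq(\kappa+\varepsilon)I$ for every $x$.*

Proof. *The trajectory.* We let the parameter in (4.3) move slowly from $0$ to $\rho$. For a large integer $T$ put

$$t_k=\rho\min\{1,k/T\},\qquad\tau_k=\sqrt{1-t_k^2},\qquad\sigma_k=\sigma(t_k),\qquad\pi_k=t_1\cdots t_k,$$

with $\pi_0=1$. Define orthogonal matrices by $F_0=I$ and $F_{k+1}=F_kU(t_{k+1})$. Let $u_k=F_ke_0$, $q_0=u_0$ and $q_{k+1}=F_ke_1$. By (4.3),

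$$F_k=[u_k,q_{k+1},\dots,q_{k+N}],\qquad u_{k+1}=t_{k+1}u_k+\tau_{k+1}q_{k+1}. \tag{4.6}$$

Prescribe

$$g_k=\frac{\pi_k}{\tau_k}q_k,\qquad s_k=-\pi_k\sigma_ku_k,\qquad x_k=-\sum_{j\ge k}s_j,\qquad f_k=\frac12\sum_{j\ge k}\pi_j^2\sigma_j, \tag{4.7}$$

and put $G_k=F_kG(t_k)F_k^T$.

*The function.* In this step, $o(1)$ refers to $T\to\infty$ and is uniform in $k$. For each fixed $T$, all these error terms vanish when $k\ge T+m+1$. We have

$$x_k=\pi_kF_k\sum_{j\ge0}\sigma_{k+j}\,\big[t_{k+1}U(t_{k+1})\big]\cdots\big[t_{k+j}U(t_{k+j})\big]e_0.$$

The $j$-th term is $O(\rho^j)$. Uniform continuity on $[0,\rho]$ therefore gives

$$x_k=\pi_kF_k\big(\xi(t_k)+o(1)\big),\qquad \xi(t)=\sigma(t)(I-tU(t))^{-1}e_0. \tag{4.8}$$

The norm of $\xi$ is bounded above and away from zero. Hence $\|x_{k+1}\|/\|x_k\|=t_{k+1}(1+o(1))$. This ratio is at most $(1+\rho)/2$ when $T$ is large, and it equals $\rho$ for $k\ge T$.

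By (4.6), $\tau_kq_k=F_k(I-t_kU(t_k)^T)e_0$. Thus $g_k=\pi_kF_kG(t_k)\xi(t_k)$. Also,

$$\xi(t_k)^TG(t_k)\xi(t_k)=\sigma_k/\tau_k^2,\qquad 2f_k=\pi_k^2\big(\sigma_k/\tau_k^2+o(1)\big).$$

With (4.8), these relations give

$$\|g_k-G_kx_k\|=o(1)\|x_k\|,\qquad |f_k-\tfrac12x_k^TG_kx_k|=o(1)\|x_k\|^2.$$

Because $U(t)$ commutes with $G(t)$,

$$G_{k+1}-G_k=F_k\big(G(t_{k+1})-G(t_k)\big)F_k^T=o(1).$$

Let $l=\max\{0,k-m-1\}$. For $l\le i\le k$ we have $u_i=F_lU(t_l)^{i-l}e_0+o(1)$, and $G_k=G_l+o(1)$. By (4.5), the matrix $D$ with entries $\delta_{ij}/\sigma_i-u_i^TG_ku_j$, $l\le i,j\le k$, is $o(1)$.

Let $\Psi=[u_l,\dots,u_k]$. Its columns are unit vectors, and (4.6) gives $\det\Psi^T\Psi\ge(1-\rho^2)^{m+1}$. So its pseudoinverse $\Psi^+$ is uniformly bounded. The matrix $H_k=G_k+(\Psi^+)^TD\Psi^+$ then satisfies $H_k=G_k+o(1)$ and

$$u_i^TH_ku_j=\delta_{ij}/\sigma_i\qquad(l\le i,j\le k). \tag{4.9}$$

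For large $T$, Lemma 4.1 provides a function $f$ with the data $f_k,g_k,H_k$ at $x_k$, whose Hessian is everywhere within $\varepsilon$ of some $G_k$. Statements (b) and (c) follow from Lemmas 4.3 and 3.1.

*The comparison quadratics.* Take an infinite orthonormal sequence $\hat q_0,\hat q_1,\dots$. Put $\hat u_0=\hat q_0$ and $\hat u_{k+1}=t_{k+1}\hat u_k+\tau_{k+1}\hat q_{k+1}$. Define $\hat g_k$ and $\hat s_k$ as in (4.7), and let $\hat x_k=\sum_{j<k}\hat s_j$. Then $\hat g_k^T\hat u_i$ equals $\pi_i$ for $i\ge k$, and $0$ for $i<k$.

On $\mathrm{span}\{\hat q_0,\dots,\hat q_{d-1}\}$, identified with $R^d$, define the strictly convex quadratic

$$Q_d\Big(\sum_{i<d}b_i\hat u_i\Big)=f_0+\sum_{i<d}\Big(\pi_ib_i+\frac{b_i^2}{2\sigma_i}\Big).$$

For $k<d$ it has value $f_k$ and gradient $\hat g_k\ne0$ at $\hat x_k$. Its minimizer is $\hat x_d$.

By (4.6), the vectors $u_l,q_{l+1},\dots,q_{k+1}$ are orthonormal. So there is a linear isometry taking $\hat u_i$ to $u_i$ for $l\le i\le k+1$. It takes $\hat W_k,\hat s_k,\hat g_{k+1}$ to $W_k,s_k,g_{k+1}$. In particular $g_{k+1}\perp V_k$, and $V_k\subset\mathrm{span}\{u_l,\dots,u_k\}$. Together with (4.9), this shows that for $d>k$ the record of $x_0,\dots,x_k$ on $f$ equals the record of $\hat x_0,\dots,\hat x_k$ on $Q_d$.

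*Every method follows the trajectory.* Fix a method in $\mathcal Q_m$. Assume by induction that it produces $x_0,\dots,x_k$ on $f$, and $\hat x_0,\dots,\hat x_k$ on every $Q_d$ with $d>k$. The records agree, so it selects the same $z_k$ and $Z_k$ in all these runs.

On $Q_{k+1}$, quadratic termination forces the next iterate to be $\hat x_{k+1}$. Hence

$$\hat s_k\in\hat W_kz_k+\mathrm{range}(\hat W_kZ_k).$$

By the isometry, $x_{k+1}$ belongs to the set (2.6) in the run on $f$. Since $g_{k+1}\perp V_k$ and $f$ is strongly convex, it is the unique minimizer on that set. The same argument applies to each $Q_d$ with $d>k+1$. This completes the induction and proves (a). $\square$

**Corollary 4.5.** *Let $\kappa>1$. For every $m\ge0$, the method (2.2) and Algorithm 2.1 with $E_k=0$ have $R=\rho_m(\kappa)$. For odd $m$,*

$$\min_{\mathcal M\in\mathcal Q_m}R(\mathcal M,\kappa)=\rho_m(\kappa).$$

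*For even $m\ge2$, the infimum lies between $\rho_{m+1}(\kappa)$ and $\rho_m(\kappa)$. For every $m\ge1$, each $\mathcal M\in\mathcal Q_m$ satisfies $R(\mathcal M,\kappa)\ge1-2(m+3)/\kappa$.*

Proof. Combine Theorems 3.2, 4.2 and 4.4 with (3.2), using $\mathcal Q_m\subset\mathcal Q_{m+1}$ for even $m$. $\square$

Theorem 4.4 also shows that the condition $r\le m$ in Theorem 3.4 is sharp for every $m\ge1$. With $r=m+1$, the ratio $L/\mu$ can be arbitrarily close to $1$ while all methods in $\mathcal Q_m$ have a convergence factor arbitrarily close to $1$.

## 5 Conclusions

The effectiveness of the L-BFGS subspace, measured by the worst case asymptotic rate, is given exactly by (1.3). For fixed $m$ and large $\kappa$, minimization in this subspace needs $(m+2)\cos^2(\pi/(2m+4))$ times fewer iterations than steepest descent in the worst case. For the values $3\le m\le8$ recommended in [1], this gain ranges from about $4.5$ to $9.8$. One trust region step per iteration is enough to obtain it, provided the model satisfies (2.5).

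For odd $m$, no other rule in $\mathcal Q_m$ does better. Nor can a test based on the record detect that the subspace has become poor. At every iteration of the example in Theorem 4.4, the record is that of a conjugate gradient run which is one step from termination. A factor $1-c/\sqrt\kappa$ with bounded memory therefore requires leaving this class, for example by giving up quadratic termination or by storing accumulated vectors as in [9].

Two questions remain open. One is the exact optimal factor in $\mathcal Q_m$ for even $m$. The other is whether a model built from the pairs $(s_i,y_i)$ alone, with one gradient per iteration, can attain $\rho_m(\kappa)$.
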